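# Sybil-proof Answer Querying with Limited Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study answer querying on a tree, where a requester rewards the agents on the path leading to the answer. It is known that a path mechanism with positive rewards cannot prevent both Sybil attacks (one agent posing as several) and collusion (consecutive agents posing as one). We determine how much identity verification this impossibility withstands. The requester may *audit* a link of the path, i.e., test whether its ends are different people. Rewards and audits are deterministic and depend only on depth and path length.

Among incentive compatible, Sybil-proof mechanisms with positive rewards, exact collusion-proofness requires auditing asymptotically half of the links, and half suffice. In contrast, two audits per path give a $(1+\epsilon)$-approximation for coalitions of all sizes, while one audit gives no constant approximation. If a fixed fraction $\theta$ of the links may be audited, the budget needed to guarantee every agent one unit on paths of length up to $N$ is $\Theta(N^{\lceil 1/\theta\rceil})$.

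## 1 Introduction

A requester who needs a rare piece of information can reach distant members of a social network by paying for referrals. If she cannot tell who owns an account, such payments can be manipulated in two opposite ways. One agent may pose as a chain of agents, and a chain of agents may pose as one.

Zhang, Zhang and Zhao [2020] studied both manipulations under dominant strategies. Their double geometric mechanism (DGM) is Sybil-proof and resists collusion by pairs, but larger coalitions gain an exponential factor. They showed that exact collusion-proofness is impossible with positive rewards, and left a gap between constant and exponential approximations. Their analysis also implies that the smallest reward on a path must decay exponentially with its length.

These results assume that no identity is ever checked. If every referral is checked, an equal split of the budget resists both manipulations. We ask how many checks are needed. We keep their deterministic path mechanisms and let the requester audit a publicly known set of links for each path length. For incentive compatible, Sybil-proof mechanisms with positive rewards, we obtain three tight answers.

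1. **Exact collusion-proofness takes half of the links.** At every audit rate below $1/2$, some coalition of at most four agents gains (Theorem 1). At rate $1/2$, a variant of DGM resists coalitions of all sizes. It keeps the other properties of DGM, including $\rho$-split security for $\rho\le 1/4$ (Theorem 4).

2. **A constant approximation takes two audits.** With one audit per path, the gain from collusion is unbounded (Theorem 2). With two, it can be held to a factor $1+\epsilon$ (Theorem 5). This mechanism gives up split security, which is unavoidable for any bounded number of audits (Proposition 1).

3. **Audits determine the budget.** Without audits, guaranteeing each agent one unit on paths of length up to $N$ takes a budget of $2^{N-1}$. At a fixed audit rate $\theta>0$, the optimum is $\Theta(N^{\lceil1/\theta\rceil})$. With $q$ audits per path, where $q\to\infty$ and $q=o(N)$, it is $q^{(1+o(1))N/q}$ (Theorems 3 and 6).

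### 1.1 Related Work

Query incentive networks were introduced by Kleinberg and Raghavan [2005]. Chen et al. [2013] designed mechanisms for them that are Sybil-proof in expectation over a random tree.

For dominant strategies, Nath et al. [2012] proved that Sybil-proofness, collusion-proofness and positive rewards are incompatible. They relaxed the first property and suggested relaxing the second. Zhang, Zhang and Zhao [2020] showed that the conflict already arises for coalitions of three. They also ruled out a constant approximation under the axioms that characterize DGM. Zhang and Tang [2023] obtained approximate versions of both properties by giving up exact Sybil-proofness. None of these works verifies identities. Our lower bounds extend their impossibility results to requesters who do, and all our mechanisms are exactly Sybil-proof.

The idea of testing whether selected reports come from different people is due to Conitzer [2007], who characterized when such tests make a mechanism false-name-proof. Our audits are his tests applied to pairs. Javarone, Leonardos and Ventre [2026] study random audits for rewards paid per identity, without a referral path. We design path rewards and audits together and determine how many audits are necessary.

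Section 2 gives the model. Section 3 proves the lower bounds, Section 4 constructs mechanisms that match them, and Section 5 concludes.

## 2 The Model

We use the setting of Zhang, Zhang and Zhao [2020]. A query spreads from the requester along a tree, and an agent of least depth who reports the answer is the winner. The *winning path* consists of the winner and her ancestors other than the requester, at depths $1,\dots,n$. A *path mechanism* pays $x(j,n)$ to the agent at depth $j$ of this path and nothing to agents off the path. We call $(j,n)$, for $1\le j\le n$, a *position*, and write

$$S_m(j,n)=\sum_{k=0}^m x(j+k,n+m),\qquad R_n=\sum_{j=1}^n x(j,n).$$

Thus $S_m(j,n)$ is the total reward of $m+1$ consecutive identities that take the place of one identity at $(j,n)$. Intervals $[a,b]$ denote sets of integers.

**Definition 1.** A path mechanism is

- *incentive compatible (IC)* if $x(j,n)\ge x(j,n+1)$;
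- *strongly individually rational (SIR)* if $x(j,n)>0$;
- *budget constrained (BC)* if $\sup_n R_n<\infty$;
- *$\rho$-split secure ($\rho$-SS)*, for $0<\rho<1$, if $x(j,n)\ge\rho\,x(j+1,n)$ whenever $j<n$.

The inequalities here and below are required at every position.

Intuitively, an agent who withholds the answer or the query can only leave the winning path or lengthen it below her. Conversely, on a suitable tree she can lengthen it by exactly one. So the IC inequality says that withholding never helps.

**Definition 2.** A path mechanism is *$\lambda$-collusion-proof ($\lambda$-CP)* if $x(j,n)\le S_m(j,n)$ for $1\le m<\lambda$, and *collusion-proof (CP)* if this holds for all $m\ge1$. For a constant $\beta\ge1$, it is *$\beta$-approximate collusion-proof ($\beta$-ACP)* if $x(j,n)\le\beta S_m(j,n)$ for all $m\ge 1$.

As in the earlier work, collusion means that consecutive agents pose as one, and a Sybil attack means that a single agent lengthens the path with copies of herself. We do not consider coalitions that jointly create fake identities.

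We now add verification. *Link $j$* joins depths $j$ and $j+1$ of the reported winning path.

**Definition 3.** An *audited mechanism* is a path mechanism together with sets $A_n\subseteq[1,n-1]$. When the reported path has length $n$, the requester tests each link in $A_n$. An agent who owns both ends of a tested link receives nothing. The *audit rate* is $\limsup_n |A_n|/n$.

An agent at $(j,n)$ who adds $m$ copies of herself owns both ends of links $j,\dots,j+m-1$. She goes undetected exactly when none of these is audited.

**Definition 4.** An audited mechanism is *Sybil-proof (SP)* if, for all $m\ge1$,

$$x(j,n)\ge S_m(j,n)\quad\text{whenever } A_{n+m}\cap[j,j+m-1]=\emptyset. \tag{1}$$

In particular,

$$x(j,n)\ge x(j,n+1)+x(j+1,n+1)\quad\text{if } j\notin A_{n+1}. \tag{2}$$

From now on, "mechanism" means audited mechanism. When every $A_n$ is empty, we recover the original model. For that case, Zhang, Zhang and Zhao [2020, Proposition 1] observed that a nonnegative function satisfying the inequality in (2) everywhere also satisfies, by iteration,

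$$x(j,n)\ge\sum_{k=0}^m\binom mk x(j+k,n+m)\ge S_m(j,n). \tag{3}$$

An attacker's identities are consecutive, so a test of two non-adjacent identities catches her only if a test of any link between them would too. Our lower bounds therefore hold for arbitrary pairwise tests. They use only undetected attacks, so they also hold if detected attackers can be fined.

Finally, we measure the budget needed to make the rewards meaningful.

**Definition 5.** The *cost* of an SIR mechanism at length $N$ is

$$C(N)=\frac{\max_{n\le N}R_n}{\min_{j\le n\le N}x(j,n)}.$$

This is the budget after scaling the smallest reward to one unit. (Zhang, Zhang and Zhao instead minimize payments with $x(1,1)$ fixed.) Without audits, (3) at position $(1,1)$ gives $C(N)\ge2^{N-1}$ for every SP mechanism, and $x(j,n)=2^{1-n}$ attains this bound.

## 3 Impossibility Results

We begin with exact collusion-proofness. Call $n$ the *level* of position $(j,n)$, and call $(j,n+1)$ and $(j+1,n+1)$ its *children*. The position is *guarded* if $j\in A_{n+1}$ and *open* otherwise. It is a *fork* if both its children are open. By (1), an open position $z$ has $x(z)\ge S_1(z)$, and a fork has $x(z)\ge S_2(z)$.

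Part (a) of the next lemma is the known argument for the case without audits. Part (b) is what yields the exact threshold.

**Lemma 1.** *In an SIR, SP and 4-CP mechanism,*

*(a) every fork is guarded;*

*(b) at most one child of an open position is open or a fork.*

*Proof.* Let $(j,n)$ be open. If both children are open, then

$$x(j,n)\ge S_1(j,n+1)+S_1(j+1,n+1)=S_2(j,n)+x(j+1,n+2).$$

This contradicts 4-CP and SIR, which proves (a).

If both children are forks, then

$$x(j,n)\ge S_2(j,n+1)+S_2(j+1,n+1)>S_3(j,n),$$

which again contradicts 4-CP.

It remains to exclude one open child and one fork. A fork $z$ is paid more than each of its children $z'$, because $x(z)\ge S_2(z)>S_1(z')\ge x(z')$. So if $(j,n+1)$ is open and $(j+1,n+1)$ is a fork, then

$$x(j,n)\ge x(j,n+1)+x(j+1,n+1)>S_1(j,n+1)+x(j+2,n+2)=S_2(j,n),$$

a contradiction. The other order is symmetric. ∎

**Theorem 1.** *Every SIR, SP and 4-CP mechanism satisfies*

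$$\sum_{n=2}^{N+1}|A_n|\ge\frac{N^2-5N}{4}\quad\text{for all }N\ge1.$$

*In particular, its audit rate is at least $1/2$.*

*Proof.* A *pair* consists of two positions $(i,t)$ and $(i+1,t)$. It is guarded if both are guarded, and open if both are open. We assign a guarded pair to every fork $(j,n)$ with $1<j<n$. The fork itself is guarded by Lemma 1(a).

1. If $(j+1,n)$ is guarded, assign $\{(j,n),(j+1,n)\}$.
2. Otherwise $(j,n-1)$ has a fork and an open position as children, so it is guarded by Lemma 1(b). If $(j-1,n-1)$ is also guarded, assign $\{(j-1,n-1),(j,n-1)\}$.
3. Otherwise $(j-1,n-1)$ is open. By Lemma 1(b), its child $(j-1,n)$ is guarded and is not a fork. Assign $\{(j-1,n),(j,n)\}$.

The assigned pair reveals which rule was used. Under rule 2, the common child of its members is a fork, hence guarded. Under rules 1 and 3, the common child is the child of a fork, hence open. The first member of the pair is a fork under rule 1 and is not a fork under rule 3. Since the pair and the rule determine the fork, the assignment is injective.

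Let $O_t$ and $G_t$ count the open and guarded pairs at level $t$. Level $n$ has exactly $O_{n+1}$ forks, and at most two of them have $j\in\{1,n\}$. As $O_1=0$, applying the injection to levels $n<N$ gives

$$\sum_{t=1}^N(O_t-G_t)\le 2N.$$

Level $t$ has $t$ positions, of which $|A_{t+1}|$ are guarded. A maximal run of $\ell$ open or $\ell$ guarded positions contains $\ell-1$ pairs, and the two kinds of runs alternate. Hence

$$O_t-G_t\ge t-2|A_{t+1}|-1.$$

Summing gives $2\sum_{t=1}^N|A_{t+1}|\ge N(N+1)/2-3N$, as claimed. An audit rate $\theta$ makes the sum in the theorem at most $(\theta+o(1))N^2/2$, so $\theta\ge1/2$. ∎

Next we consider constant approximations. They force a constant total reward to remain away from both ends of every long path. Indeed, for $c\ge1$ and $n\ge2c+2$, an SIR and $\beta$-ACP mechanism satisfies

$$\sum_{j=c+1}^{n-c}x(j,n)=S_{n-2c-1}(c+1,2c+1)\ge\gamma_c,\quad\text{where }\gamma_c=\frac{x(c+1,2c+1)}{\beta}>0. \tag{4}$$

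**Theorem 2.** *An IC, SIR and SP mechanism with $|A_n|\le1$ for all large $n$ is not $\beta$-ACP for any constant $\beta$.*

*Proof.* Suppose it is $\beta$-ACP. We show that the audited link must move away from both ends of the path, and then that it cannot move.

Fix $c\ge1$, and suppose that $A_n\cap[c,n-c]=\emptyset$ for infinitely many $n$. Take two such lengths $n\ge2c$ and $n'\ge2n$. The agents at $(c,n)$ and $(n-c+1,n)$ can each add $n'-n$ copies undetected, since the links involved lie in $[c,n'-c]$. Between them, these two attacks cover all depths in $[c,n'-c+1]$. Put $\Phi(n)=x(c,n)+x(n-c+1,n)$. Adding the two instances of (1) and using (4) gives

$$\Phi(n)\ge\Phi(n')+\gamma_c.$$

This step can be repeated indefinitely, which contradicts $\Phi\ge0$.

Hence, for every $c$, the set $A_n$ meets $[c,n-c]$ for all large $n$. For large $n$ we may therefore write $A_n=\{p_n-1\}$, where $p_n\to\infty$ and $n-p_n\to\infty$. Let

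$$U_n=\sum_{1<j<n,\ j\ne p_n}x(j,n).$$

Apply IC at $j=p_{n+1}-1$ and (2) at every other $j\in[1,n]$. Summing gives

$$R_n\ge\sum_{j=1}^{n}x(j,n+1)+\sum_{j=2}^{n+1}x(j,n+1)-x(p_{n+1},n+1)=R_{n+1}+U_{n+1}.$$

Thus the $U_n$ are summable, and $U_n<\gamma_1/2$ for large $n$. By (4), $p_n$ is then the unique depth $j\in[2,n-1]$ with $x(j,n)>\gamma_1/2$.

For large $n$, the depth $p_{n+1}$ also lies in $[2,n-1]$. By IC,

$$x(p_{n+1},n)\ge x(p_{n+1},n+1)>\gamma_1/2.$$

So $p_{n+1}=p_n$ for all large $n$, contradicting $p_n\to\infty$. ∎

If split security is required, no bounded number of audits suffices. The following strengthens Proposition 3 of Zhang, Zhang and Zhao [2020], which allows no audits and also assumes BC, 2-CP and a base condition.

**Proposition 1.** *An IC, SIR, SP and $\rho$-SS mechanism with $\sup_n|A_n|<\infty$ is not $\beta$-ACP for any constant $\beta$.*

*Proof.* Suppose it is $\beta$-ACP and $|A_n|\le q$ for all $n$. For a value $c\ge 1$ to be chosen, let $V_n\ge\gamma_c$ be the sum in (4). Let $\Delta_n=x(c,n)-x(c,n+1)$. By IC, the $\Delta_n$ are nonnegative and summable.

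Take $n\ge2c+2$ and $t=n+1$. IC gives $V_t-x(t-c,t)\le V_n$. Split security and IC give $x(t-c,t)\le x(n-c,n)/\rho\le V_n/\rho$. Therefore

$$V_t\le(1+1/\rho)V_n. \tag{5}$$

Call $t$ *good* if neither $c$ nor $t-c-1$ is in $A_t$. For good $t$, let

$$J=\{j\in[c+1,t-c-1]:j-1\notin A_t\},\qquad W=\sum_{j\in J}x(j,t).$$

Summing over $j\in[c,n-c]$, with (2) where it applies and IC elsewhere, gives $V_n+\Delta_n\ge V_t+W$.

The set $J$ contains $c+1$ and omits at most $q+1$ elements of $[c+1,t-c]$. So each omitted depth is at most $q+1$ steps after an element of $J$, and its reward is at most $\rho^{-(q+1)}W$. Hence $W\ge\kappa V_t$, where $\kappa=\rho^{q+1}/(q+2)$. For good $t$ we obtain

$$V_t\le\frac{V_n+\Delta_n}{1+\kappa}\le\frac{e^{\Delta_n/\gamma_c}}{1+\kappa}\,V_n. \tag{6}$$

Choose an integer $P>2q$ so large that $(1+1/\rho)^{2q/P}<(1+\kappa)^{1-2q/P}$. Each length fails to be good for at most $2q$ values of $c$. By averaging, for each $N$ some $c\in[1,P]$ has at most $2qN/P$ such lengths up to $N$. Fix a $c$ for which this holds for infinitely many $N$. Multiplying (5) and (6) shows that $V_N\to0$ along these $N$, contradicting (4). ∎

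Our last lower bound concerns cost. The idea is to find many short intervals of links that are left unaudited at many lengths.

**Lemma 2.** *Let $1\le w<n<N$ be integers. Consider an IC, SIR and SP mechanism with $|A_t|\le q$ for all $t\le N$, and put*

$$r=(N-n)\left(1-\frac{qw}{n-w}\right).$$

*If $r\ge w$, then $C(N)\ge(n-w)\binom{\lfloor r\rfloor}{w}$.*

*Proof.* Fix $j\in[1,n-w]$. Call a length $t$ *clean* for $j$ if $A_t\cap[j,j+w-1]=\emptyset$, and let $r_j(t)$ count the clean lengths in $[t+1,N]$. We claim that

$$x(j+i,t)\ge\binom{r_j(t)}{w-i}\,x(j+w,N)\qquad(0\le i\le w,\ n\le t\le N).$$

For $i=w$, this is IC. For $i<w$, we use downward induction on $t$. At $t=N$ the right side is zero. If $t+1$ is clean, the step follows from (2) and Pascal's identity. Otherwise $r_j(t)=r_j(t+1)$, and it follows from IC.

Taking $i=0$ and $t=n$ and summing over $j$ gives

$$C(N)\ge\sum_{j=1}^{n-w}\binom{r_j(n)}{w}.$$

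Each audited link lies in at most $w$ of the intervals $[j,j+w-1]$, so the average of $r_j(n)$ is at least $r$. The function $s\mapsto\binom sw$ is nondecreasing and convex on the nonnegative integers, so Jensen's inequality completes the proof. ∎

**Theorem 3.** *Consider IC, SIR and SP mechanisms.*

*(a) If the audit rate is at most $\theta\in(0,1]$, then $C(N)=\Omega(N^{\lceil1/\theta\rceil})$.*

*(b) Let $q=q(N)$ satisfy $q\to\infty$ and $q=o(N)$. If $|A_t|\le q$ for all $t\le N$, then $C(N)\ge q^{(1-o(1))N/q}$. The mechanism may depend on $N$.*

*Proof.* In both parts we apply Lemma 2 with $n=\lceil(1-\eta)N\rceil$ for a small fixed $\eta>0$.

(a) The case $\theta=1$ holds because $C(N)\ge N$. Otherwise let $w=\lceil1/\theta\rceil-1$, so that $\theta w<1$. Choose $\eta$ with $(\theta+\eta)w<1-\eta$. For large $N$, we may take $q=(\theta+\eta)N$. Then $r=\Omega(N)$, and $C(N)=\Omega(N^{w+1})$.

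(b) Let $w=\lfloor(1-2\eta)N/q\rfloor$, so that $w\to\infty$ and $w=o(N)$. Then $r/N\to\eta^2/(1-\eta)$. For large $N$,

$$C(N)\ge(\lfloor r\rfloor/w)^w\ge(\eta^2q)^w=q^{(1-2\eta-o(1))N/q}.$$

Since $\eta$ is arbitrarily small, the claim follows. ∎

## 4 Audited Mechanisms

We now match the lower bounds. The DGM of Zhang, Zhang and Zhao pays $(1-\alpha)^{j-1}\alpha^{n-j}\delta$. Its first factor discourages an agent from placing copies below herself. She cannot extend her identities across an audited link, so this factor can be restarted after each audit.

**Mechanism 1 (Alternating DGM).** For $0<\alpha<1$ and $\delta>0$, audit the even links and pay

$$x(j,n)=(1-\alpha)^{(j-1)\bmod 2}\,\alpha^{n-j}\,\delta.$$

**Theorem 4.** *The alternating DGM has $|A_n|=\lfloor(n-1)/2\rfloor$ and is IC, SIR, BC, SP, CP and $\alpha(1-\alpha)$-SS.*

*Proof.* IC and SIR are immediate, and $R_n\le\delta/(1-\alpha)$. The ratio $x(j,n)/x(j+1,n)$ is either $\alpha/(1-\alpha)$ or $\alpha(1-\alpha)$, which gives split security.

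An undetected attack has $m=1$ and $j$ odd. In that case

$$S_1(j,n)=(\alpha+(1-\alpha))\alpha^{n-j}\delta=x(j,n),$$

so the mechanism is SP.

For any $m\ge1$, the last two terms of $S_m(j,n)$ add up to $\alpha^{n-j}\delta$ if $j+m$ is even, and to $(1+\alpha(1-\alpha))\alpha^{n-j}\delta$ if $j+m$ is odd. Both are at least $x(j,n)$, so the mechanism is CP. ∎

Together with Theorem 1, this shows that the least audit rate compatible with SIR, SP and CP is exactly $1/2$.

### 4.1 Approximation of Collusion-proofness

The proof of Theorem 2 shows that a single audit must protect a large reward and then cannot leave it. A second audit allows a handover. We pay bonuses at sparse depths $d_1<d_2<\cdots$ and audit the link above each active bonus. Each bonus fades slowly while the next one is in place. Once it vanishes, its audit is reused further down. A small base reward keeps all payments positive.

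**Mechanism 2 (Relay mechanism).** Fix $0<\eta\le1/4$. Let $d_1=2$ and $d_2=3$, and write $M_k=d_k^2/\eta$ and $s_k=2M_{k+1}$. Given $d_k$ and $d_{k+1}$, choose an integer $d_{k+2}>d_{k+1}$ so large that

$$\tau_k:=e^{-\eta d_{k+2}/s_k}\le(d_{k+1}+d_{k+2}+M_k)^{-d_k}. \tag{7}$$

This is possible because the left side decays exponentially in $d_{k+2}$ and the right side polynomially. Let $k(j)$ be the least $k$ with $d_k\ge j$. Pay $x=y+h$, where

$$y(j,n)=(n+M_{k(j)})^{-j},\qquad h(d_k,n)=\max\{e^{-\eta n/s_k}-\tau_k,\ 0\},$$

and $h=0$ at all other depths. Audit the links

$$A_n=\{d_k-1: d_k\le n<d_{k+2}\}.$$

**Theorem 5.** *The relay mechanism has $|A_n|\le2$ for all $n$ and is IC, SIR, BC and SP. For every $\epsilon>0$, it is $(1+\epsilon)$-ACP when $\eta$ is small enough.*

*Proof.* At most two indices $k$ satisfy $d_k\le n<d_{k+2}$, so $|A_n|\le2$. On a path of length $n$, these are exactly the indices with a positive bonus. Both $y$ and $h$ are nonincreasing in $n$, and $y>0$. This gives IC and SIR.

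With $u=n+M_{k(j)}$, the mean value theorem and $M_{k(j+1)}\ge M_{k(j)}$ give

$$y(j,n)-y(j,n+1)=u^{-j}-(u+1)^{-j}\ge(u+1)^{-j-1}\ge y(j+1,n+1).$$

By (3), $y$ is Sybil-proof even without audits. In particular, $\sum_j y(j,n)\le y(1,1)\le\eta$. Thus $R_n\le2+\eta$, which gives BC.

In an undetected attack from $(j,n)$, no identity after the first has an audited link directly above it. The attacker's total bonus is therefore $h(j,n+m)\le h(j,n)$. Adding the inequality for $y$ gives SP.

For the approximation, note that (7) gives

$$\tau_k\le y(d_k,d_{k+1}+d_{k+2})\le\eta. \tag{8}$$

Fix $(j,n)$ and $m\ge1$, and put $t=n+m$. Let $k$ be the least index with $d_k\ge j$ and $s_k\ge t$.

*Case 1: $d_k\le j+m$.* The sum $S_m(j,n)$ includes the bonus $h(d_k,t)\ge e^{-\eta}-\eta\ge1-2\eta$. Since $x(j,n)\le1+\eta$,

$$x(j,n)\le\frac{1+\eta}{1-2\eta}\,S_m(j,n).$$

*Case 2: $d_k>j+m$.* If $k>k(j)$, the minimality of $k$ gives $t>s_{k-1}=2M_k$. Since $m<d_k\le M_k$, we have

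$$k>k(j)\ \Longrightarrow\ n>M_k. \tag{9}$$

So $n+M_{k(j)}\ge M_k$ whether or not $k=k(j)$, and

$$\frac{y(j,n)}{y(j,t)}=\left(1+\frac{m}{n+M_{k(j)}}\right)^j\le e^{jm/M_k}\le e^\eta.$$

Suppose $h(j,n)>0$. Then $j=d_i$ and $n<d_{i+2}$, where $i=k(j)$. We must have $k\le i+1$, since otherwise (9) would give $n>M_k\ge d_{i+2}$. Hence $m<d_{i+1}\le s_i$ and $t<d_{i+1}+d_{i+2}$. By (8), $\tau_i\le y(j,t)$. Therefore

$$h(j,n)\le e^\eta e^{-\eta t/s_i}-\tau_i\le e^\eta\bigl(h(j,t)+\tau_i\bigr)-\tau_i\le e^\eta h(j,t)+(e^\eta-1)y(j,t).$$

The final bound is also true when $h(j,n)=0$. Adding the bound for $y$ gives

$$x(j,n)\le(2e^\eta-1)\,x(j,t)\le(2e^\eta-1)\,S_m(j,n).$$

The factors in both cases tend to $1$ as $\eta\to0$. ∎

By Theorems 2 and 5, the optimal approximation under IC, SIR and SP is unbounded with one audit and arbitrarily close to $1$ with two. By Theorem 1, it cannot equal $1$ at any audit rate below $1/2$.

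### 4.2 Cost Minimization

The relay mechanism pays most agents very little. To match Theorem 3, we restart DGM at regular intervals and average over its parameter. For integers $0\le i<\nu$, let

$$H_i(\nu)=\int_0^1(1-\alpha)^i\alpha^{\nu-1-i}\,d\alpha=\frac{i!}{\nu(\nu-1)\cdots(\nu-i)}=\frac1{\nu\binom{\nu-1}{i}}.$$

These are the entries of Leibniz's harmonic triangle. They decrease in $\nu$, are at most $1/\nu$, and satisfy

$$H_i(\nu)=H_i(\nu+1)+H_{i+1}(\nu+1). \tag{10}$$

**Mechanism 3 (Checkpoint mechanism).** For integers $L\ge1$ and $K\ge3L$, audit the links divisible by $L$ and pay

$$x(j,n)=H_{(j-1)\bmod L}(n+K).$$

**Lemma 3.** *The checkpoint mechanism is IC, SIR, BC, SP, 2-CP and $(1+2L/K)^L$-ACP. It is CP if $L\le2$.*

*Proof.* Write $i=(j-1)\bmod L$ and $\nu=n+K$. IC and SIR are immediate, and $R_n\le n/\nu\le1$.

An undetected attack has $i+m\le L-1$. Iterating (10) gives

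$$x(j,n)=\sum_{k=0}^m\binom mk H_{i+k}(\nu+m)\ge S_m(j,n),$$

so the mechanism is SP.

If $i<L-1$, then (10) gives $x(j,n)=S_1(j,n)$. If $i=L-1$, the second term of $S_1(j,n)$ is $1/(\nu+1)\ge H_{i+1}(\nu+1)$, so $x(j,n)\le S_1(j,n)$. This proves 2-CP.

Suppose $m+1\ge2L$, and let $u=\lfloor(m+1)/L\rfloor\ge2$. At least $u$ terms of $S_m(j,n)$ equal $1/(\nu+m)$. Also $m<(u+1)L\le3(u-1)L\le(u-1)\nu$. Hence

$$S_m(j,n)\ge\frac{u}{\nu+m}\ge\frac1\nu\ge x(j,n).$$

If instead $m+1<2L$, then

$$\frac{x(j,n)}{S_m(j,n)}\le\frac{H_i(\nu)}{H_i(\nu+m)}=\prod_{k=0}^i\left(1+\frac m{\nu-k}\right)\le\left(1+\frac{2L}K\right)^L.$$

For CP with $L\le2$, only the case $L=m=2$ remains. For odd $j$, we have $S_2(j,n)\ge2/(\nu+2)\ge1/\nu=x(j,n)$. For even $j$, we have $S_2(j,n)\ge1/(\nu+2)\ge1/(\nu(\nu-1))=x(j,n)$. ∎

**Theorem 6.** *Both bounds in Theorem 3 are attained by IC, SIR, BC, SP and 2-CP mechanisms.*

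*(a) For fixed $\theta\in(0,1]$ and $\epsilon>0$, there is such a mechanism with $|A_n|\le\theta n$ and $C(N)=O(N^{\lceil1/\theta\rceil})$. It is $(1+\epsilon)$-ACP, and it is CP if $\theta\ge1/2$.*

*(b) For integers $q=q(N)$ with $q\to\infty$ and $q=o(N)$, there is such a mechanism, depending on $N$, with $|A_n|\le q$ for all $n$ and $C(N)\le q^{(1+o(1))N/q}$.*

*Proof.* (a) Take $L=\lceil1/\theta\rceil$ and $K\ge 3L$ so large that $(1+2L/K)^L\le1+\epsilon$. Lemma 3 gives the stated properties. Every reward on a path of length at most $N$ is at least $(N+K)^{-L}$, and $R_n\le1$. So $C(N)\le(N+K)^L$.

(b) Take $L=\lceil N/q\rceil$ and $K=3L$, and keep only the first $q$ checkpoints. That is, audit no link after $qL$, and pay $H_{j-1-qL}(n+K)$ at depths $j>qL$. The index of $H$ still increases by one across each unaudited link and returns to zero across each audited link. So the proofs of IC, SIR, BC, SP and 2-CP in Lemma 3 still apply.

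Paths of length at most $N$ are unaffected by this change. We use the standard bound $\binom Mi\le(eM/L)^L$ for $i\le L\le M$, together with $N/L\le q$, to get

$$C(N)\le(N+3L)\left(\frac{e(N+3L)}{L}\right)^L\le(N+3L)\bigl(e(q+3)\bigr)^L.$$

Finally, $L=(1+o(1))N/q$ and $\ln N=\ln q+\ln(N/q)=o((N/q)\ln q)$. The claimed bound follows. ∎

## 5 Conclusion

We have determined how much auditing a deterministic, incentive compatible and Sybil-proof path mechanism with positive rewards needs. Two audits per path are necessary and sufficient for a constant approximation of collusion-proofness, whereas exact collusion-proofness takes an audit rate of $1/2$. The optimal cost at a fixed rate $\theta$ is $\Theta(N^{\lceil1/\theta\rceil})$, so at rate $1/2$ exact collusion-proofness does not increase the order of the cost.

Our lower bounds do not extend to lotteries judged in expectation. For example, the requester could choose a uniformly random identity on the path, audit the link above it if there is one, and pay that identity the whole budget if it passes. This is SP and CP in expectation, but it leaves all other agents unpaid.

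Several questions remain open. We have not determined the least audit rate for 3-CP, or for exact collusion-proofness with $\rho$-split security when $\rho>1/4$. Also, two agents who jointly create fake identities can pass link audits by alternating them, so resisting such coalitions calls for stronger tests.

## References

[Chen et al., 2013] Wei Chen, Yajun Wang, Dongxiao Yu, and Li Zhang. Sybil-proof mechanisms in query incentive networks. In *ACM Conference on Electronic Commerce*, pages 197–214, 2013.

[Conitzer, 2007] Vincent Conitzer. Limited verification of identities to induce false-name-proofness. In *Computational Social Systems and the Internet*, Dagstuhl Seminar Proceedings 07271, 2007.

[Javarone, Leonardos and Ventre, 2026] Marco Alberto Javarone, Stefanos Leonardos, and Carmine Ventre. NFT-based reward mechanisms: Sybil farming, vesting, and stochastic verification. arXiv:2609.13064, 2026.

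[Kleinberg and Raghavan, 2005] Jon Kleinberg and Prabhakar Raghavan. Query incentive networks. In *FOCS*, pages 132–141, 2005.

[Nath et al., 2012] Swaprava Nath, Pankaj Dayama, Dinesh Garg, Y. Narahari, and James Zou. Mechanism design for time critical and cost critical task execution via crowdsourcing. In *WINE*, pages 212–226, 2012.

[Zhang and Tang, 2023] Youjia Zhang and Pingzhong Tang. Collusion-proof and Sybil-proof reward mechanisms for query incentive networks. In *AAAI*, 2023. arXiv:2302.06061.

[Zhang, Zhang and Zhao, 2020] Yao Zhang, Xiuzhen Zhang, and Dengji Zhao. Sybil-proof answer querying mechanism. In *IJCAI*, pages 422–428, 2020. arXiv:2005.13224.
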